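# Between O(1) and 1/ε: Gap Theorems for Learning Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio constructed a class of distributions that an unbounded algorithm learns from one example, but for which polynomial-time algorithms need about $1/\epsilon$ examples. We ask whether computational sample complexity can lie strictly between these values. The answer depends on what the hypothesis is able to do.

If the hypothesis can both generate and evaluate, there is a gap: $o(1/\epsilon)$ examples can always be reduced to $O(1)$. If it can only evaluate, intermediate complexities exist if and only if $\mathsf{NP}\ne\mathsf{RP}$.

Our main result is an exact law for hypotheses that only generate. Suppose an efficient learner has expected KL error at most $R(j)$ after $j$ examples. Then $m$ examples suffice to reach *any* accuracy efficiently, with probability arbitrarily close to $\exp(-\sum_{j\ge m}R(j))$. Under the decisional Diffie–Hellman assumption this probability is optimal, for all $m$ at once, whenever $R$ is a mixture of geometric sequences. The threshold for generators is therefore the convergence of $\sum R(j)$. We also obtain a single class whose computational sample complexity at confidence $c$ has exponent exactly $c$ in $1/\epsilon$, for every $0<c<1$.

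## 1 Introduction

In the model of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [13], a learner receives independent draws from an unknown distribution. It must output a circuit that approximates the distribution to within Kullback–Leibler divergence $\epsilon$. The circuit may be a *generator*, which produces draws, or an *evaluator*, which computes probabilities. This paper studies efficient learners that use fewer than $1/\epsilon$ draws.

### 1.1 Background

Every nontrivial concept class needs $\Omega(1/\epsilon)$ examples in the distribution-free PAC model [5]. No such bound holds for distributions. Servedio [18] gave one class that needs $\Theta(1/\epsilon)$ examples and a second that is identified by a single example. If one-way permutations exist, efficient learners for the second class again need essentially $1/\epsilon$ examples. This suggests a question:

> Is there a class for which efficient learners need about $1/\sqrt\epsilon$ examples, and no more? More generally, how fast must the error fall before further data become unnecessary?

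Without computational limits, the classical two-point argument points to a gap. Two targets at squared Hellinger distance $\epsilon$ cannot be told apart with $o(1/\epsilon)$ examples, so a class with a faster learner must be well separated. Information-theoretic gaps between rates are also known for classification [7].

This reasoning says nothing about efficient learners. The targets in Servedio's second class have disjoint supports, and yet its computational sample complexity grows with $1/\epsilon$. Other separations of computational from statistical sample complexity were proved by Decatur, Goldreich and Ron [9] from cryptography, and by Blanc, Koch, Strassle and Tan [4] from NP-hardness. Generators and evaluators are known to be incomparable as regards learnability [13, 14]. As far as we know, the range below $1/\epsilon$ has not been examined for efficient distribution learners.

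Our positive results train a learner on its own output. Axelrod et al. [2, 3] study how to enlarge a sample, in part by drawing from a learned distribution. They ask whether this can improve the sample efficiency of a suboptimal estimator. The resampling loop in Section 5.1 is the predictive resampling of Fong, Holmes and Walker [11]. Work on model collapse studies the damage done by such loops [19], and how to limit it when real data keep arriving [1]. In our setting the real data stop, and the error must still tend to zero.

### 1.2 Our Contributions

Section 3 is a warmup with two gap theorems. The first reduces $o(1/\epsilon)$ examples to $O(1)$ for learners that output a generator together with its evaluator, as an autoregressive model does. The second reduces $\mathrm{poly}(n/\delta)/\epsilon^{\alpha}$ examples, for any $\alpha<1$, to $\mathrm{poly}(n/\delta)$ for generator learners with failure probability $\delta$.

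Section 4 shows that evaluators have no gap unless $\mathsf{NP}=\mathsf{RP}$. Every rational exponent in $(0,1)$ occurs, even with logarithmic dependence on $1/\delta$.

Section 5 proves the exact law for generators. The three thresholds compare as follows, where $R(j)$ bounds the expected error after $j$ examples.

| Hypothesis | Which curves $R$ guarantee efficient learning from $O(1)$ examples? |
|---|---|
| Generator with its evaluator | $o(1/j)$ does, and $O(1/j)$ does not |
| Generator | Among regular curves, exactly those with $\sum_j R(j)<\infty$ (under DDH) |
| Evaluator | $O(j^{-b})$ does not, for any $b$ (if $\mathsf{NP}\neq\mathsf{RP}$) |

The law also shows that the treatment of confidence matters. Confidence is fixed at $9/10$ in [18], which is harmless for the results there. Under that convention, and assuming DDH, every exponent in $(0,1)$ occurs for generators. If polynomial dependence on $1/\delta$ is required, as in [13], none does.

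Several of our tools are standard:

- The identity between cumulative risk and the divergence of joint laws is classical; see Clarke and Barron [8]. It also underlies the use of the area under a learning curve as a code length [10]. Our convergence criterion is in the spirit of Kakutani's theorem [12].
- The selection step in Section 3 is the metric median of Nemirovsky and Yudin [16].
- Section 4 follows [4] in putting a formula into every example and simulating a learner that sees too few examples to obtain the witness.
- Section 5 uses the fact that DDH hides the rank of a matrix [6, 15], as in the lossy functions of Peikert and Waters [17].

## 2 Preliminaries

A class $\mathcal D=(\mathcal D_n)$ consists of distributions over $\{0,1\}^N$, where $N$ is polynomial in $n$. As in [18], all our classes have polynomial-size generators.

A *generator* for $P$ is a circuit that maps uniform bits to a draw from $P$. An *evaluator* for $P$ is a circuit that maps $x$ to the binary expansion of $P[x]$. We identify a hypothesis with its distribution.

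A *matched pair* is a generator and an evaluator for the same distribution. A learner that uses matched pairs must output one on every input, even if its examples do not come from the class. For instance, any circuit that gives the probability of the next bit from the preceding bits defines a matched pair.

We measure $KL(D\|P)=\sum_x D[x]\ln(D[x]/P[x])$ in nats. A hypothesis $P$ is *$\epsilon$-good* for $D$ if $KL(D\|P)\le\epsilon$.

**Definition 1** *An algorithm learns $\mathcal D$ with confidence $c$ from $m(n,\epsilon)$ examples if, for all $n$, all $0<\epsilon<1$ and all $D\in\mathcal D_n$, it makes at most $m(n,\epsilon)$ draws from $D$ and outputs an $\epsilon$-good hypothesis with probability at least $c$. It is efficient if it runs in time $\mathrm{poly}(n,1/\epsilon)$.*

**Definition 2** *Let $R:\{1,2,\dots\}\to[0,\infty)$ be nonincreasing. The class $\mathcal D$ has learning curve $R$ if some algorithm $L$, given $1^n$ and $j\geq1$ draws from any $D\in\mathcal D_n$, runs in time $\mathrm{poly}(n,j)$ and outputs a hypothesis $P$ with $\mathbf E[KL(D\|P)]\le R(j)$.*

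All algorithms are clocked, so their resource bounds hold on arbitrary inputs. A malformed generator is replaced by one for the uniform distribution $U$.

We write $TV$ for total variation distance. The Hellinger metric $h$ is given by
$$h(P,Q)^2=\tfrac12\sum_x\big(\sqrt{P[x]}-\sqrt{Q[x]}\big)^2=1-\sum_x\sqrt{P[x]Q[x]}.$$
We use the following standard inequalities, in which $P^m$ denotes $m$ independent draws.

**Fact 3** *We have $h^2\le TV$, $\;2h^2\le KL$, and $TV(P^m,Q^m)\le\sqrt{2m}\,h(P,Q)\le\sqrt{m\,KL(P\|Q)}$.*

## 3 Two Gap Theorems

By Fact 3, an $\epsilon$-good generator can supply nearly $1/\epsilon$ examples that are almost as good as real ones. If the learner needs fewer than this to improve its accuracy, the process sustains itself. The difficulty is to stop the failure probabilities from accumulating.

**Theorem 4**

1. *Let $1/\epsilon_0$ be a constant or a polynomial in $n$. Suppose an efficient algorithm learns $\mathcal D$ with matched pairs and confidence $9/10$, using at most $10^{-5}/\epsilon$ examples whenever $\epsilon\le\epsilon_0$. Then for each $0<\delta<1$, the class is efficiently learnable with matched pairs and confidence $1-\delta$ from $O(\ln(2/\delta)/\epsilon_0)$ examples.*
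2. *Let $0\le\alpha<1$ and $d\geq0$ be constants. Suppose $\mathcal D$ is learnable with a generator and confidence $1-\delta$, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, from $(n/\delta)^d\epsilon^{-\alpha}$ examples. Then it is so learnable from $\mathrm{poly}(n/\delta)$ examples.*

**Proof:** Let $A$ be the given algorithm and $D$ the target.

For part (1), put $r_i=2^{-i}\sqrt{\epsilon_0}$ and $\delta_i=\delta2^{-i-2}$. Stage $i=0,1,\dots$ aims to produce a pair $P_i$ with $h(P_i,D)\le5r_i$. It has three steps.

1. Run $A$ independently $k_i=\lceil6\ln(1/\delta_i)\rceil$ times with accuracy $r_i^2$. Use real examples if $i=0$, and draws from $P_{i-1}$ otherwise.
2. Estimate all Hellinger distances between the resulting candidates to within $r_i$, with total failure probability $\delta_i$.
3. Let $P_i$ be a candidate whose estimated distance to more than half of the candidates is at most $3r_i$. If there is none, choose arbitrarily.

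Step 2 is efficient and uses no real data. Indeed, $1-h(P,Q)^2$ is the expectation of $2\sqrt{P[x]Q[x]}/(P[x]+Q[x])\in[0,1]$ when $x$ is drawn from $(P+Q)/2$. It suffices to estimate this to within $r_i^2$.

Suppose that $i=0$ or that $h(P_{i-1},D)\le5r_{i-1}=10r_i$. By Fact 3, the input to each run is within total variation $10\sqrt{2\cdot10^{-5}}<0.05$ of a real sample. Each candidate is therefore within $r_i$ of $D$ with probability at least $0.85$. We use only the weaker bound $0.8$.

By Hoeffding's inequality, more than half of the candidates are this close, except with probability $e^{-0.18k_i}\le\delta_i$. Every close candidate then qualifies in step 3. Every qualifying candidate is within $4r_i$ of a close one, and so within $5r_i$ of $D$. Thus all stages succeed with probability at least $1-\sum_i2\delta_i=1-\delta$.

It remains to pass to KL error. Choose a power of two $\theta\ge1/\mathrm{poly}(n,1/\epsilon)$ with $2\theta(1+\ln(2^N/\theta))\le\epsilon$. Stop when $5\sqrt2\,r_i\le\theta$, and output $Q=(1-\theta)P_i+\theta U$. Then $TV(D,Q)\le2\theta$ and $D[x]/Q[x]\le2^N/\theta$, so
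$$KL(D\|Q)\le\sum_{x:D[x]>Q[x]}\Big((D[x]-Q[x])\ln\frac{D[x]}{Q[x]}+Q[x]\ln\frac{D[x]}{Q[x]}\Big)\le2\theta\Big(\ln\frac{2^N}{\theta}+1\Big)\le\epsilon .$$
Only stage 0 uses real examples, and this proves part (1).

For part (2), keep the same $\delta_i$ and put $\lambda=2^{-\lceil(d+2)/(1-\alpha)\rceil}$. Let $\epsilon_0$ now be the largest power of two with $\epsilon_0^{1-\alpha}\le\lambda(\delta/8)^{d+2}n^{-d}$, and let $\epsilon_i=\lambda^i\epsilon_0$. Stage $i$ runs $A$ once with parameters $(\epsilon_i,\delta_i)$. It uses real examples if $i=0$, and draws from the preceding generator otherwise. The number $m_{i+1}$ of examples used in stage $i+1$ satisfies
$$m_{i+1}\epsilon_i\le(n/\delta_{i+1})^d\lambda^{-\alpha}\epsilon_i^{1-\alpha}\le\delta_{i+1}^2 .$$
By Fact 3, if stage $i$ succeeds then stage $i+1$ fails with probability at most $2\delta_{i+1}$. We stop once $\epsilon_i\le\epsilon$. The total failure probability is at most $\delta$, the running time is polynomial, and stage 0 uses $\mathrm{poly}(n/\delta)$ examples. ■

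By Markov's inequality, part (1) applies to every matched-pair learning curve that is $o(1/j)$. It cannot be extended to all curves that are $O(1/j)$. Memorization achieves such a curve on the first class of [18], which needs $\Omega(1/\epsilon)$ examples.

The proof of part (1) also covers unbounded learners with either representation, since they can turn any hypothesis into a matched pair.

## 4 No Gap for Evaluators

An evaluator may be able to recognize an example that it could never produce. We use such examples to carry information about much rarer events.

Fix a rational $\alpha\in(0,1)$. Let $\varphi$ be a Boolean circuit, described by $n$ bits with padding, that has at most $n$ inputs and exactly one satisfying assignment $z$. For $2\le k\le n$ put $p=2^{-k}$ and $u=2^{-\lceil k/\alpha\rceil}$. Define a distribution that gives

- weight $p$ to $(\varphi,k,\mathsf{key},z)$,
- weight $u$ to $(\varphi,k,\mathsf{bit},z_1)$,
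- weight $1-p-u$ to $(\varphi,k,\mathsf{blank})$.

Let $\mathcal{KEY}^\alpha$ be the class of these distributions. It has polynomial-size generators, and an unbounded algorithm learns it from one example.

**Theorem 5**

1. *$\mathcal{KEY}^\alpha$ is efficiently learnable with an evaluator and confidence $1-\delta$ from $\lceil\epsilon^{-\alpha}\ln(1/\delta)\rceil$ examples. It has a learning curve that is $O(j^{-1/\alpha})$.*
2. *If $\mathsf{NP}\ne\mathsf{RP}$, no efficient algorithm learns it with an evaluator and confidence $9/10$ from $O(n^d\epsilon^{-\beta})$ examples, for any constants $d$ and $0\le\beta<\alpha$.*
3. *If $\mathsf{NP}=\mathsf{RP}$, then Theorem 4(1) holds for every class even when the given learner outputs only an evaluator, or only a generator.*

**Proof:** For part (1), the hypothesis gives weight $p\cdot\varphi(y)$ to $(\varphi,k,\mathsf{key},y)$. This is exactly right whether or not $z$ is known. It also gives the correct weight to the blank.

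If a key has been seen, the hypothesis puts weight $u$ on the correct bit and has error zero. Otherwise it divides $u$ equally between the two bits and has error $u\ln2$. This is good enough when $u\le\epsilon$. When $u>\epsilon$ we have $p\ge u^\alpha>\epsilon^\alpha$, so a key is seen with probability at least $1-\delta$. The expected error after $j$ examples is at most $p^{1/\alpha}e^{-pj}=O(j^{-1/\alpha})$.

For part (2), suppose $A$ is such an algorithm. Choose an integer $r\geq1$ with $r(1-\beta/\alpha)>d$. Given a uniquely satisfiable $\varphi$, set $k=\lceil r\log_2n\rceil$ and $\epsilon=u/100$. Then $A$ runs in time $\mathrm{poly}(n)$, and its sample size $m$ satisfies $mp=O(n^dp^{1-\beta/\alpha})=o(1)$.

For large $n$, a real sample is entirely blank with probability at least $0.9$. Hence, when we run $A$ on blanks alone, it returns an $\epsilon$-good evaluator $E$ with probability at least $0.8$. By Fact 3, such an evaluator satisfies $|\sqrt{E[x]}-\sqrt{D[x]}|\le\sqrt u/10$ for every $x$. It gives weight at least $0.81u$ to the correct bit and at most $0.01u$ to the other, and so reveals $z_1$.

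Taking majorities and renaming variables recovers all of $z$, which we check against $\varphi$. This distinguishes uniquely satisfiable circuits from unsatisfiable ones in randomized polynomial time with one-sided error. Valiant and Vazirani [21] showed that such an algorithm implies $\mathsf{NP}=\mathsf{RP}$.

Part (3) rests on the following claim, proved in Appendix A.

**Claim 6** *If $\mathsf{NP}=\mathsf{RP}$, there is a randomized algorithm that, given a purported generator or evaluator and $\theta>0$, always outputs a matched pair. It runs in time polynomial in $1/\theta$ and the input size. If the input represents a distribution $P$, then with probability at least $0.95$ the output is within total variation $\theta$ of $P$.*

In stage $i$ of the proof of Theorem 4(1), apply the claim to every candidate with $\theta=r_i^2/16$. With probability at least $0.8$, the converted candidate is within Hellinger distance $r_i/\sqrt2+r_i/4<r_i$ of $D$. That is all the proof requires. ■

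## 5 The Exact Law for Generators

A generator can supply examples, but in general we cannot compare generators, as step 2 in Section 3 requires. Errors made during self-training may therefore go undetected. This section determines exactly how much they cost.

**Definition 7** *For a class $\mathcal D$ and an integer $m\ge1$, let $\mathrm{conf}_{\mathcal D}(m)$ be the supremum of those $c$ for which an efficient algorithm learns $\mathcal D$ with a generator and confidence $c$ from $m$ examples.*

The same $m$ must serve for every $n$ and every $\epsilon$. For a curve $R$, we write
$$\tau_R(m)=\sum_{j\ge m}R(j)\in[0,\infty]$$
for the area under the curve from $m$ onward.

We call $R$ a *mixture curve* if, for some measure $\nu$ on $(0,1)$,
$$R(j)=\int w(1-w)^j\,d\nu(w),\qquad\text{so that}\qquad\tau_R(m)=\int(1-w)^m\,d\nu(w).$$
Every power law $Cj^{-b}$ with $b>0$ is a mixture curve. To see this, put $1-w=e^{-s}$ in the identity $j^{-b}=\Gamma(b)^{-1}\int_0^\infty s^{b-1}e^{-sj}ds$.

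For each $n$, let $\mathbb G$ be a group of prime order $q\ge2^n$ with generator $g$. We assume that it has a polynomial-size description, unique polynomial-size encodings of elements, and efficient multiplication and membership testing. We write $[x]$ for $g^x$, entrywise for vectors and matrices over $\mathbb F_q$.

The *decisional Diffie–Hellman (DDH) assumption* says that, for some such groups, polynomial-size circuits distinguish $([x],[y],[xy])$ from a uniform triple with only negligible advantage. We need one standard consequence.

**Fact 8** ([15]; see also [6]) *Assume DDH, and let $k\le\mathrm{poly}(n)$. For uniform $y,z\in\mathbb F_q^k$ and uniform $X\in\mathbb F_q^{k\times k}$, the matrices $[yz^{\top}]$ and $[X]$ are indistinguishable to polynomial-size circuits.*

**Theorem 9**

1. *If $\mathcal D$ has learning curve $R$ with a generator, then $\mathrm{conf}_{\mathcal D}(m)\ge e^{-\tau_R(m)}$ for every $m\ge1$.*
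2. *Assume DDH. For every mixture curve $R$ there is a class $\mathcal{HP}^R$ that has learning curve $R$ with a generator, is learnable from one example by an unbounded algorithm, and satisfies*
$$\mathrm{conf}_{\mathcal{HP}^R}(m)=e^{-\tau_R(m)}\qquad\text{for every }m\ge1.$$

Call a curve *regular* if it tends to zero and $R(2j)\ge\kappa R(j)$ for some $\kappa>0$ and all $j$.

**Corollary 10** *Assume DDH, and let $R$ be regular. Then $\sum_jR(j)<\infty$ if and only if every class with generator learning curve $R$ is efficiently learnable with a generator and confidence $9/10$ from $O(1)$ examples.*

**Corollary 11** *Assume DDH. For every $b>0$ there is a class, learnable from one example by an unbounded algorithm, for which the following hold at every confidence $c\in(0,1)$.*

1. *If $\beta>c^{1/b}$, an efficient algorithm learns it with a generator from $O(\epsilon^{-\beta})$ examples.*
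2. *If $0\le\beta<c^{1/b}$, no efficient algorithm learns it with a generator from $O(n^d\epsilon^{-\beta})$ examples, for any $d$.*

With $b=1$, the exponent equals the confidence. With $c=9/10$ fixed, varying $b$ gives every exponent in $(0,1)$. By Theorem 5(3), some hardness assumption is necessary for these conclusions.

### 5.1 Learning from one's own output

Let $L$ achieve the curve $R$, and let $1\le m\le M$.

**Algorithm S:**

1. Draw real examples $x_1,\dots,x_m$.
2. For $j=m,\dots,M-1$, compute $G_j=L(x_1,\dots,x_j)$ with fresh coins, and draw $x_{j+1}$ from $G_j$.
3. Output $G_M=L(x_1,\dots,x_M)$.

Let $\mathrm{Ent}$ denote the binary entropy function in nats.

**Lemma 12** *If $R(M)\le\eta\epsilon$ and $\eta\le1/2$, then $G_M$ is $\epsilon$-good with probability at least*
$$\exp\Big(-\frac{\sum_{j=m}^{M-1}R(j)+\mathrm{Ent}(\eta)}{1-\eta}\Big).$$

**Proof:** Let $\mathbb Q$ be the law of $(x_1,\dots,x_M,G_m,\dots,G_M)$. Let $\mathbb P$ be its law when every $x_{j+1}$ is instead drawn from the target $D$. The two processes differ only in these draws, so the chain rule gives
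$$KL(\mathbb P\|\mathbb Q)=\sum_{j=m}^{M-1}\mathbf E_{\mathbb P}[KL(D\|G_j)]\le\sum_{j=m}^{M-1}R(j).$$
The expectations are taken under $\mathbb P$. We therefore need no guarantee on how $L$ behaves on synthetic data.

Let $\Omega$ be the event that $G_M$ is $\epsilon$-good, and put $p=\mathbb P(\Omega)$. Markov's inequality gives $p\ge1-\eta$. Applying the data processing inequality to the indicator of $\Omega$ gives
$$KL(\mathbb P\|\mathbb Q)\ge p\ln\frac1{\mathbb Q(\Omega)}-\mathrm{Ent}(p)\ge(1-\eta)\ln\frac1{\mathbb Q(\Omega)}-\mathrm{Ent}(\eta).$$
Rearranging proves the lemma. ■

Part (1) of Theorem 9 is trivial if $\tau_R(m)=\infty$. Otherwise $MR(M)\le\tau_R(1)<\infty$ for all $M$. So for any fixed $\eta$ we may take $M=m+O(1/\epsilon)$, and Algorithm S is efficient. Letting $\eta\to0$ proves part (1).

### 5.2 The hidden hyperplane class

We build the class from independent components, which we call locks. One sighting of a lock lets the learner generate it perfectly. A lock that has not been sighted can be guessed with probability $1-1/t$, and we will show that no efficient algorithm does better. The quantity $\ln\frac t{t-1}$ is then both the lock's total contribution to the area under the learning curve and the logarithmic cost of guessing it. This is why the bound is exact.

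Let $t$ be the least power of two with $t\ge\max(n,4)$, and put $a=\ln\frac t{t-1}$. For $x\in\mathbb F_q^t$ let $s(x)=x_1+\dots+x_t$. For $i\in\{1,\dots,t\}$ and $\sigma\in\mathbb F_q\setminus\{0\}$ define
$$H(i,\sigma)=\{x:s(x)+\sigma x_i=1\},\qquad V(i,\sigma)=\{x:s(x)+\sigma x_i=0\}.$$
The hyperplane $H(i,\sigma)$ contains every standard basis vector except $e_i$.

Let $\ell=n+\lceil t\log_2q\rceil$. Call $w\in(0,1)$ *admissible* if it is an integer multiple of $q^{t-1}/2^\ell$. Consecutive admissible weights differ by at most $2^{-n}$.

A *lock* is a tuple $(w,i,\sigma,Y)$, where $w$ is admissible and the columns of the $t\times(t-1)$ matrix $Y$ form a basis of $V(i,\sigma)$. Its *public part* is $(w,[Y])$. Its *slot* is a random variable that is a uniform element of $[H(i,\sigma)]$ with probability $w$, and is $\bot$ otherwise.

A slot can be sampled exactly from the public part and any one point $[x^*]\in[H(i,\sigma)]$. Draw an $\ell$-bit integer. If it is at least $w2^\ell$, output $\bot$. Otherwise its residue modulo $q^{t-1}$ gives a uniform $z\in\mathbb F_q^{t-1}$, and we output $[x^*+Yz]$.

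A list of $K\le n^2$ locks defines a distribution. An example consists of the description of $\mathbb G$, all $K$ public parts, and $K$ independent slots, padded to a fixed length. The class $\mathcal{HP}^R$ contains the distributions of all lists whose weights satisfy
$$a\sum_{k=1}^Kw_k(1-w_k)^j\le R(j)\qquad\text{for all }j\ge1.\tag{1}$$

This class has polynomial-size generators. From one example, an unbounded learner recovers each $Y$, and hence the normal vector $(1,\dots,1+\sigma,\dots,1)$ up to scaling. Since $t\ge3$, this determines $i$ and $\sigma$, so the learner knows the target.

The class also has learning curve $R$. The learner copies the public data from its first example. If some example has a slot other than $\bot$ for lock $k$, it uses that slot as $[x^*]$ and generates the lock exactly.

Otherwise its generator takes $x^*$ to be a random standard basis vector, chosen afresh for each draw. Then $\bot$ has the correct probability, and each point of $[H(i_k,\sigma_k)]$ has $1-1/t$ times its correct probability. The divergence for this slot is $aw_k$. Divergence adds over independent slots, so the expected error after $j$ examples is the left side of (1).

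### 5.3 No efficient learner does better

For each $n$, fix admissible weights $w_1,\dots,w_K$ with $K\le n^2$, all at least $w_-\ge1/\mathrm{poly}(n)$. Put $\epsilon=w_-/n^2$. Let $A$ be an efficient generator learner that uses at most $m\le\mathrm{poly}(n)$ examples at this accuracy. Let $\pi_n$ be its least success probability over all lists of locks with these weights.

The following algorithm receives triples $(i_k,\sigma_k,[Y_k])$ for $k=1,\dots,K$. The columns of $Y_k$ need not form a basis.

**Algorithm B:**

1. Prepare $m$ examples with public parts $(w_k,[Y_k])$. Sample their slots directly from $w_k$ and $H(i_k,\sigma_k)$, without using $Y_k$. Run $A$ on these examples with accuracy $\epsilon$, obtaining a generator $G$.
2. Make $T=\lceil n/w_-\rceil$ draws from $G$. Accept if, for every $k$, some draw has an element of $\mathbb G^t$ in slot $k$, and the first such element lies in $[H(i_k,\sigma_k)]$.

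We consider two input distributions. In both, the $K$ triples are independent, $i$ is uniform, and $\sigma$ is a uniform nonzero element.

- In the *full* case, the columns of $Y$ are independent uniform vectors of $V(i,\sigma)$.
- In the *rank-one* case, $Y=vz^\top$, with $v$ uniform in $V(i,\sigma)$ and $z$ uniform in $\mathbb F_q^{t-1}$.

The two cases are indistinguishable even though $i$ and $\sigma$ are given. To see this, compute a basis matrix $\Lambda$ of $V(i,\sigma)$. The efficient map $[X]\mapsto[\Lambda X]$ carries the two distributions of Fact 8 to our two cases. A hybrid argument over the $K$ locks shows that the acceptance probabilities of B differ by $o(1)$.

**Lemma 13** *In the full case, $\Pr[\mathrm B\text{ accepts}]\ge\pi_n-o(1)$.*

**Lemma 14** *In the rank-one case, $\Pr[\mathrm B\text{ accepts}]\le\prod_k\big(1-(1-w_k)^m/t\big)+o(1)$.*

#### 5.3.1 Learning from full-rank matrices

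Except with probability at most $Kt/q$, every $Y_k$ is a basis. In that event step 1 gives $A$ genuine examples from a list of locks, so $G$ is $\epsilon$-good with probability at least $\pi_n$.

By Fact 3, the $T$ draws from an $\epsilon$-good generator are within total variation $\sqrt{T\epsilon}\le\sqrt{2/n}$ of real draws. Real draws are rejected only if some slot equals $\bot$ in all of them. This has probability at most $K(1-w_-)^T\le Ke^{-n}$. (Lemma 13) ■

#### 5.3.2 Learning from rank-one matrices

Call $v\in\mathbb F_q^t$ *generic* if $s(v)$ and all coordinates of $v$ are nonzero. For generic $v$ and any index $i$, there is exactly one $\sigma$ with $v\in V(i,\sigma)$, namely $\sigma_i(v)=-s(v)/v_i\neq0$.

In the rank-one case, all $t(q-1)q^{t-1}$ triples $(i,\sigma,v)$ with $v\in V(i,\sigma)$ are equally likely. Those with generic $v$ correspond bijectively to pairs $(i,v)$ with $v$ generic, and there are at least $tq^t(1-(t+1)/q)$ such pairs. So $v$ is generic with probability at least $1-(t+1)/q$. Conditioned on this, **$i$ is uniform and independent of $v$**. At a cost of $o(1)$ we condition on every $v_k$ being generic.

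Next we show that, for generic $v$, the $t$ candidate hyperplanes have no common point:
$$\bigcap_{i=1}^tH(i,\sigma_i(v))=\emptyset.\tag{2}$$
A common point $x$ would satisfy $x_i=(s(x)-1)v_i/s(v)$ for all $i$. Summing over $i$ gives $s(x)=s(x)-1$, which is impossible.

Let $I$ be the set of locks whose slot is $\bot$ in all $m$ examples. Each $k$ belongs to $I$ independently with probability $(1-w_k)^m$, and $I$ is independent of the input to B.

Condition on $I$, on all the vectors $v_k$ and $z_k$, and on the indices $i_k$ for $k\notin I$. The distribution of the examples then does not depend on $(i_k)_{k\in I}$. These indices therefore remain independent and uniform when we also condition on the examples, on $G$, and on its $T$ draws.

Now the point that step 2 tests for each $k\in I$, if there is one, is fixed. By (2) it fails the test for at least one of the $t$ values of $i_k$. So B accepts with conditional probability at most $(1-1/t)^{|I|}$. Taking the expectation over $I$ gives the stated product. (Lemma 14) ■

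### 5.4 Wrapping up

Lemmas 13 and 14 give
$$\pi_n\le\exp\Big(-\frac1t\sum_k(1-w_k)^m\Big)+o(1).$$
We now choose the weights by discretizing the measure $\nu$ of the mixture curve $R$. The next claim is proved in Appendix B.

**Claim 15** *Let $J=[w_-,w_+]$ depend on $n$, with $w_-\ge1/\mathrm{poly}(n)$, $w_+\le1-\Omega(1)$ and $\nu(J)=O(1)$. For large $n$ there are $O(n)$ admissible weights, all at least $w_-$, that satisfy (1) and, uniformly in $m\ge1$,*
$$\frac1t\sum_k(1-w_k)^m\ge\int_J(1-w)^m\,d\nu-o(1).$$

Membership in $\mathcal{HP}^R$ depends only on the weights. Consequently, if an efficient algorithm learns $\mathcal{HP}^R$ with a generator and confidence $c$, and uses at most $m\le\mathrm{poly}(n)$ examples at accuracy $w_-/n^2$, then
$$c\le\exp\Big(-\int_J(1-w)^m\,d\nu\Big)+o(1)\qquad\text{as }n\to\infty.\tag{3}$$

**Proof of Theorem 9(2):** Fix $m$ and a small rational $\eta>0$, and let $J=[\eta,1-\eta]$. Then $\nu(J)\le R(1)/(\eta(1-\eta))$ is finite, so (3) applies. Let $n\to\infty$ and then $\eta\to0$. Monotone convergence gives $c\le e^{-\tau_R(m)}$. The reverse inequality is part (1), and the other assertions were proved in Section 5.2. ■

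**Proof of Corollary 10:** If the sum converges then $\tau_R(m)\to0$, and Theorem 9(1) applies. If it diverges we use the following claim, proved in Appendix C.

**Claim 16** *If $R$ is regular and $\sum_jR(j)=\infty$, there is a mixture curve $R'\le R$ with $\sum_jR'(j)=\infty$.*

The class $\mathcal{HP}^{R'}$ has learning curve $R$. By Theorem 9(2), it has $\mathrm{conf}(m)=0$ for every $m$. ■

**Proof of Corollary 11:** Let $\nu$ have density $b/(w\ln(1/w))$ on $(0,1/2]$. Let $R$ be its mixture curve, and take the class $\mathcal{HP}^R$. Substituting $w=s/j$ gives
$$j\ln j\cdot R(j)=b\int_0^{j/2}\Big(1-\frac sj\Big)^j\frac{\ln j}{\ln(j/s)}\,ds .$$
For $s\le\sqrt j$ the integrand is at most $2e^{-s}$ and tends to $e^{-s}$. The remaining range contributes $O(e^{-\sqrt j}\ln j)$. Hence $R(j)=(b+o(1))/(j\ln j)$.

For part (1) we may assume that $\beta$ is rational and less than 1. Run Algorithm S with $m=\lceil\epsilon^{-\beta}\rceil$ and $M=\lceil1/\epsilon\rceil$. As $\epsilon\to0$, we have $R(M)/\epsilon\to0$ and $\sum_{j=m}^{M-1}R(j)\to b\ln(1/\beta)$. The bound in Lemma 12 therefore tends to $\beta^b>c$. So it exceeds $c$ for all $\epsilon$ up to some constant. For larger $\epsilon$, run the algorithm with that constant.

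For part (2), choose $\gamma$ with $\beta<\gamma<c^{1/b}$. Take $J=[n^{-r},n^{-\gamma r}]$, where the integer $r$ satisfies $\gamma r>d+\beta(r+2)$. At accuracy $n^{-r-2}$ the learner uses $m=O(n^{d+\beta(r+2)})$ examples, so $(1-w)^m\to1$ uniformly on $J$. Also $\nu(J)=b\ln(1/\gamma)$ for large $n$. Inequality (3) now gives $c\le\gamma^b$, a contradiction. ■

## 6 Discussion

Synthetic examples carry no new information about the target. Our results show that they can nonetheless replace real examples whose only role is to ease computation. For a generator, the price is set by the area under the unused part of the learning curve. In the worst case no efficient method pays less than the simplest one, which appends one synthetic example at a time and retrains.

Access to likelihoods changes this price sharply. Take the curve $R(j)=j^{-2}$, and ask for arbitrary accuracy from $m$ real examples. With matched pairs, Theorem 4 gives failure probability $e^{-\Omega(m)}$. With generators, Theorem 9 shows that under DDH the best general guarantee is a failure probability of $(1+o(1))/m$. With evaluators, Theorem 5 gives a class with curve $O(j^{-2})$ for which no fixed $m$ reaches confidence $9/10$, unless $\mathsf{NP}=\mathsf{RP}$.

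Two questions remain. We proved the exact formula optimal for mixture curves, and we do not know whether it can be improved for other curves, such as step functions. We also do not know whether DDH can be replaced by a general complexity assumption.

## A Proof of Claim 6

Stockmeyer's theorem [20] says that a randomized algorithm with an NP oracle can estimate the number of satisfying assignments of a circuit within a factor $1\pm\eta$, with failure probability $2^{-k}$. Its running time is polynomial in the circuit size, $1/\eta$ and $k$. If $\mathsf{NP}=\mathsf{RP}$, the oracle can be removed.

For a string $y$ of length at most $N$, let $W(y)$ be the probability under $P$ of having prefix $y$. Up to a known power of two, $W(y)$ counts the satisfying assignments of a small circuit. For a generator, count the seeds whose output extends $y$. For an evaluator with $k$ bits of precision, count the pairs $(x,v)$ where $x$ extends $y$ and $v$ is an integer with $0\le v<2^kP[x]$.

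Assume $\theta\le1$. Use estimates $\widetilde W(y)$ with $\eta=\theta/(10N)$ and failure probability $2^{-N-6}$. Choose the estimator's coins once and hard-wire them. There are fewer than $2^{N+1}$ prefixes, so all estimates are accurate with probability at least $31/32$.

Let the probability of a 1 after prefix $y$ be $\widetilde W(y1)/(\widetilde W(y0)+\widetilde W(y1))$, or $1/2$ if the denominator is zero. Round it to a binary fraction in $[0,1]$ with error at most $\theta/(2N)$. These next-bit probabilities define a matched pair, whatever the input and the coins.

When all estimates are accurate, each next-bit probability is within $\theta/N$ of the true one at every prefix with $W(y)>0$. Coupling the two distributions bit by bit bounds their total variation distance by $\theta$. ■

## B Proof of Claim 15

Put $\rho=n^{-1/2}$. Divide $J$ into the $O(\sqrt n\ln n)$ nonempty cells
$$J_s=J\cap\big[w_-(1+\rho)^s,\;w_-(1+\rho)^{s+1}\big),\qquad s=0,1,\dots.$$
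For each cell choose an admissible weight $\omega_s$ in $[w_-(1+\rho)^{s+1},w_-(1+\rho)^{s+2}]$. This is possible for large $n$, since the interval has length at least $\rho w_-\ge2^{-n}$ and its upper end is at most $(1+\rho)^2w_+<1$. Every $w\in J_s$ satisfies $w\le\omega_s\le(1+\rho)^2w$.

Take $K_s=\lfloor\nu(J_s)/((1+\rho)^2a)\rfloor$ copies of $\omega_s$. Since $a\ge1/t$, the total number of weights is at most $t\,\nu(J)=O(n)$. For every $j\geq1$,
$$aK_s\,\omega_s(1-\omega_s)^j\le\int_{J_s}w(1-w)^j\,d\nu .$$
Summing over $s$ gives (1).

For the lower bound, every $w\in J_s$ and $m\ge1$ satisfy
$$(1-w)^m-(1-\omega_s)^m\le m(1-w)^{m-1}(\omega_s-w)\le3\rho\,mw(1-w)^{m-1}\le3\rho .$$
The last step holds because $mw(1-w)^{m-1}$ is a binomial probability. Rounding $K_s$ down costs at most $1/t$ per cell, so
$$\frac1t\sum_sK_s(1-\omega_s)^m\ge\frac{\int_J(1-w)^m\,d\nu-3\rho\,\nu(J)}{(1+\rho)^2\,at}-O\Big(\frac{\ln n}{\sqrt n}\Big).$$
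The claim follows because $at\to1$ and $\nu(J)=O(1)$. ■

## C Proof of Claim 16

For $k\ge1$ let $d_k=R(2^k)-R(2^{k+1})\ge0$. Since $R$ tends to zero, $\sum_{i\ge k}d_i=R(2^k)$. Put
$$C=1+\sum_{s\ge1}\kappa^{-s}e^{-2^{s-1}},\qquad R'(j)=\frac1C\sum_{k\ge1}d_k(1-2^{-k})^j .$$
This is the mixture curve whose measure has mass $2^kd_k/C$ at $2^{-k}$.

Given $j$, let $l\geq0$ be least with $2^l\ge j$. The terms of $CR'(j)$ with $k\ge l$ sum to at most $R(2^l)\le R(j)$. For $k<l$ we have $d_k\le R(2^k)\le\kappa^{-(l-k)}R(j)$ and $(1-2^{-k})^j\le e^{-2^{l-k-1}}$. Hence $R'(j)\le R(j)$.

Finally,
$$\sum_{j\ge1}R'(j)\ge\frac1{2C}\sum_{k\ge1}2^kd_k\ge\frac1{4C}\sum_{k\ge1}2^kR(2^k).$$
The last sum diverges by Cauchy's condensation test. ■
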